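# On the Speedup of Alternating Updates in Decentralized Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for decentralized bilevel optimization maintain three variables, which can be updated simultaneously or one after another. Zhang, Thai, Wu and Gao proposed both variants, with one sample per worker and iteration, and stated that both have linear speedup in the number $K$ of workers. We show that the order of the updates changes the speedup. If one sample serves $m\in\{2,3\}$ successive stages, then the number of iterations needed for an $\epsilon$-accurate solution is $\Theta(K^{-1/m}\epsilon^{-3/2})$ under the best choice of constants, as $\epsilon\to0$, on every connected network. The fully alternating method therefore has a cube-root speedup. Attaining it requires momentum parameters that grow geometrically from stage to stage: with equal parameters there is no speedup at all. The lower bounds hold for identical workers, in dimension two, and for every fixed batch size. Drawing an independent sample for each stage restores linear speedup.

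## 1 Introduction

Hyperparameter optimization and representation learning on distributed data lead to the problem

$$
\min_{x}\ F(x)=\frac1K\sum_{k=1}^K f^{(k)}(x,y^*(x)),\qquad y^*(x)=\arg\min_y\frac1K\sum_{k=1}^K g^{(k)}(x,y). \tag{1}
$$

Worker $k$ has stochastic access to $f^{(k)}=\mathbb E f^{(k)}(\cdot\,;\xi)$ and $g^{(k)}=\mathbb E g^{(k)}(\cdot\,;\zeta)$, and it communicates only with its neighbors.

Zhang, Thai, Wu and Gao [1] solve (1) by updating $x$, $y$ and an estimate $z$ of the Hessian-inverse-vector product. They use STORM estimators [2] and gradient tracking. Their algorithm DSVRBGD-S updates the three variables simultaneously. Their algorithm DSVRBGD-A updates $y$, then $z$ at the new $y$, and then $x$ at the new $y$ and $z$. For both they state that $O(K^{-1}(1-\lambda)^{-4}\epsilon^{-3/2})$ iterations give average squared hypergradient norm at most $\epsilon$, where $1-\lambda$ is the spectral gap.

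**Alternation makes a query point depend on its own sample.** As written in [1], the three estimators of an iteration use the same sample. In DSVRBGD-A, the last two are thus evaluated at points computed from that sample. The resulting bias is tiny in one iteration. However, STORM remembers it for many iterations, and averaging over workers does not reduce it. This raises a first question: *does the alternating method keep its linear speedup?*

**The momentum parameters control how much bias is created and how much is stored.** A small parameter in an early stage puts less fresh noise into the later query points. A large parameter in a late stage forgets bias sooner. This raises a second question: *what is the largest speedup that any choice of these constants can give?*

**Table 1.** Iteration complexity as $\epsilon\to0$, with constant batch size. Here $m$ counts the successive stages that share a sample.

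| Algorithm | $m$ | Iterations | Source |
|---|---|---|---|
| DSVRBGD-S | 1 | $O(K^{-1}(1-\lambda)^{-4}\epsilon^{-3/2})$ | [1] |
| DSVRBGD-S, or DSVRBGD-A with independent samples | 1 | $O(K^{-1}\epsilon^{-3/2})$ | Corollary 1 |
| Two-stage updates, best constants | 2 | $\Theta(K^{-1/2}\epsilon^{-3/2})$ | Corollaries 1, 2 |
| DSVRBGD-A, best constants | 3 | $\Theta(K^{-1/3}\epsilon^{-3/2})$ | Corollaries 1, 2 |
| DSVRBGD-A, equal momentum parameters | 3 | $\Theta(\epsilon^{-3/2})$ | Corollaries 1, 2 |

The contributions are as follows.

- We prove that a shared sample limits the speedup to $K^{1/2}$ with two stages and to $K^{1/3}$ with three. With the momentum parameters of [1], it removes the speedup. In particular, Theorem 2 and Corollary 2 of [1] do not hold for the algorithm as written.
- We give a tuning that attains these limits under heterogeneous data. Its analysis accounts for the dependence between the sample and the query point.
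- We show that independent samples restore linear speedup. All our leading constants are independent of the network.

## 2 Related Works

### 2.1 Stochastic Bilevel Optimization

Ghadimi and Wang [3] gave the basic analysis of stochastic bilevel methods. Variance reduction improves the sample complexity to about $\epsilon^{-3/2}$ [4, 5], which is the optimal order for single-level problems under mean-square smoothness [6]. Dagréou et al. [7] study single-loop methods with three variables. The alternating methods of Chen, Sun and Yin [8] and of Pan and Yang [9] draw fresh samples for each step, so the effect studied here does not arise for them.

### 2.2 Decentralized Optimization and Sampling Bias

Gao, Gu and Thai [10] obtained linear speedup with STORM for homogeneous bilevel problems, and [1] treats heterogeneous ones. SPARKLE [11] has a network-independent leading term of order $K^{-1}\epsilon^{-2}$ without variance reduction. For single-level problems, Xin, Khan and Kar [12] proved that STORM with gradient tracking has a network-independent leading term.

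Biases that survive averaging are known for constant-step SGD [13] and for local SGD [14]. The iterate-bias lower bounds of Glasgow, Yuan and Ma [14] are the closest in spirit to ours. The one-step correction caused by evaluating a noise term at a point that depends on it is a discrete analogue of the Wong–Zakai correction [15]. Our hard instances use a coordinate that travels a long way, as do those of Fazla et al. [16], and a sinusoidal coupling, as do those of [9]. Both devices serve different purposes in those papers. We know of no earlier result on how a shared sample affects the speedup of alternating variance-reduced updates.

## 3 Preliminaries

Fix $0<\mu\le 1/2$ and $L\ge2$, and put $r=L/\mu$. The symbols $\nabla_1,\nabla_2$ denote derivatives in $x$ and $y$.

**Assumption 1.** For every worker and sample, the maps $\nabla f^{(k)}(\cdot\,;\xi)$, $\nabla_2g^{(k)}(\cdot\,;\zeta)$, $\nabla^2_{12}g^{(k)}(\cdot\,;\zeta)$ and $\nabla^2_{22}g^{(k)}(\cdot\,;\zeta)$ are $L$-Lipschitz in $(x,y)$. Moreover, $\nabla^2_{22}g^{(k)}(\cdot\,;\zeta)\succeq\mu I$ and $\|\nabla_2f^{(k)}(\cdot\,;\xi)\|\le L$.

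**Assumption 2.** The sample derivatives are unbiased, and the sample gradients $\nabla f^{(k)}$ and $\nabla_2g^{(k)}$ have variance at most $L^2$. Samples are independent across workers and iterations.

**Assumption 3.** The common initial point $(x_0,y_0,z_0)$ satisfies $\|z_0\|\le r$. Each of $F(x_0)-\inf F$, $\|\nabla_1f^{(k)}(x_0,y_0)\|$ and $\|\nabla_2g^{(k)}(x_0,y_0)\|$ is at most $L$.

**Assumption 4.** The mixing matrix $E$ is symmetric and doubly stochastic, and its second largest eigenvalue modulus is $\lambda<1$.

**Remark 1.** Assumptions 1, 2 and 4 are those of [1], with the constants merged. Assumption 3 bounds the initial quantities that enter the estimates of [1]. Nothing else is assumed about heterogeneity.

## 4 Decentralized Variance-Reduced Updates in Stages

Write $\theta=(\theta_x,\theta_y,\theta_z)=(x,y,z)$, and define

$$
G_y=\nabla_2g,\qquad G_z=\nabla^2_{22}g\,z-\nabla_2f,\qquad G_x=\nabla_1f-\nabla^2_{12}g\,z .
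$$

We write $G_i^{(k)}(\theta)$ for the field of worker $k$ and $G_i(\theta)$ for its average over workers. We write $G_i^{(k)}(\theta;\hat\xi)$ for its estimate from a batch $\hat\xi$ of pairs $(\xi,\zeta)$.

A *schedule* assigns stages $\sigma(y)\le\sigma(z)\le\sigma(x)$ that cover $\{1,\dots,m\}$. We write $j\prec i$ if $\sigma(j)<\sigma(i)$. Let $\mathcal P_z$ be the projection onto the ball $\|z\|\le r$, and let $\mathcal P_x,\mathcal P_y$ be the identity. Put

$$
\gamma_i=\beta_i\eta,\qquad a_i=\alpha_i\eta^2 .
$$

**Algorithm 1.** Set $u_{i,-1}^{(k)}=p_{i,-1}^{(k)}=0$. In iteration $t=0,\dots,T-1$, worker $k$ draws one batch $\hat\xi_t^{(k)}$, of size $B_0$ if $t=0$ and of size $b$ otherwise. It then performs these steps for $i=y,z,x$, in this order.

1. Form the query point $q_{i,t}^{(k)}$ from $\theta^{(k)}_{j,t+1}$ for $j\prec i$ and from $\theta^{(k)}_{j,t}$ for the other blocks.
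2. Update the estimator, omitting the second term when $t=0$:
$$u_{i,t}^{(k)}=G_i^{(k)}(q_{i,t}^{(k)};\hat\xi_t^{(k)})+(1-a_i)\big(u_{i,t-1}^{(k)}-G_i^{(k)}(q_{i,t-1}^{(k)};\hat\xi_t^{(k)})\big).$$
3. Update the tracker:
$$p_{i,t}^{(k)}=\textstyle\sum_lE_{lk}\,p_{i,t-1}^{(l)}+u_{i,t}^{(k)}-u_{i,t-1}^{(k)}.$$
4. Update the variable:
$$\theta_{i,t+1}^{(k)}=(1-\eta)\theta_{i,t}^{(k)}+\eta\,\mathcal P_i\big(\textstyle\sum_lE_{lk}\,\theta_{i,t}^{(l)}-\beta_ip_{i,t}^{(k)}\big).$$

The case $m=1$ is DSVRBGD-S, and the case $m=3$ is DSVRBGD-A. There are two schedules with $m=2$, and both have $y\prec x$. The *independent-sample variant* draws a separate batch for each block $i$.

A *tuning* consists of positive constants $\alpha_i,\beta_i$, a batch size $b$, and sequences $\eta=\Theta(T^{-1/3})$ and $B_0=\Omega(T^{1/3})$. All constants may depend arbitrarily on $K$ and $E$, but not on $T$. This family contains the choices in the corollaries of [1].

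We measure the error as [1] does, in the worst case over instances satisfying Assumptions 1–3:

$$
\mathcal R_T=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2,\qquad \bar x_t=\frac1K\sum_kx_t^{(k)} .
$$

## 5 Convergence Analysis

### 5.1 Convergence Rate

Throughout, "large $T$" means larger than a threshold that may depend on $L,\mu,K,E$ and the tuning.

**Theorem 1.** There are $c_0,\beta,C>0$, depending only on $L$ and $\mu$, with the following property. Take a schedule with $m$ stages and any $s\in[1,K^{1/m}]$. Set

$$
\eta=s^{2/3}T^{-1/3},\quad \alpha_i=s^{\sigma(i)-2},\quad \beta_y=\beta_z=\beta,\quad\beta_x=c_0\beta,\quad b=1,\quad B_0=\lceil T^{2/3}\rceil .
$$

Then $\mathcal R_T\le C(sT)^{-2/3}$ for large $T$. For the independent-sample variant of any schedule, the same bound holds for every $s\in[1,K]$, with $\alpha_i=1/s$.

**Corollary 1.** For small $\epsilon$, accuracy $\mathcal R_T\le\epsilon$ is reached in $O(K^{-1/m}\epsilon^{-3/2})$ iterations. For DSVRBGD-A the momentum constants are

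$$
(\alpha_y,\alpha_z,\alpha_x)=(K^{-1/3},\,1,\,K^{1/3}).
$$

Equal momentum constants give $O(\epsilon^{-3/2})$ iterations, and independent samples give $O(K^{-1}\epsilon^{-3/2})$ iterations. The implied constants depend only on $L$ and $\mu$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Fix any $K$, $E$, schedule and tuning, and let $\gamma=\min_i\gamma_i$. For large $T$, each of the following is a lower bound on $\mathcal R_T/c$:

$$
\text{(a) }\ \frac1{\gamma T};\qquad\qquad \text{(b) }\ \frac{a_x}{Kb};\qquad\qquad \text{(c) }\ \frac{\gamma_y^2\gamma_x}{b^2a_x^2T}\ \text{ if }y\prec x;
$$

$$
\text{(d) }\ \frac{\gamma_y^2\gamma_x}{b^2a_z^2T}\ \text{ if }y\prec z;\qquad\qquad\text{(e) }\ \frac{\gamma_z^2a_z^2}{b^2a_x^2}\ \text{ if }z\prec x .
$$

The hard instances have identical workers and dimensions at most two. In (c)–(e), the function $f$ is deterministic and $y_0,z_0$ are exact.

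**Corollary 2.** For $m\in\{2,3\}$, every tuning satisfies

$$
\mathcal R_T\ge c\,(K^{1/m}\,bT)^{-2/3}\qquad\text{for large }T .
$$

If $z\prec x$, then also $\mathcal R_T\ge c\,(\alpha_z/\alpha_x)^{2/3}(bT)^{-2/3}$.

*Proof.* Put $R=\mathcal R_T/c$, and use $\gamma_i\ge\gamma$.

- For $m=2$, the product $\text{(a)}^3\text{(b)}^2\text{(c)}$ gives $R^6\ge K^{-2}(bT)^{-4}$.
- For $m=3$, the product $\text{(a)}^5\text{(b)}^2\text{(d)}\text{(e)}$ gives $R^9\ge K^{-2}(bT)^{-6}$.
- The product $\text{(a)}^2\text{(e)}$ gives $R^3\ge(\alpha_z/\alpha_x)^2(bT)^{-2}$. ∎

**Remark 2.** The bound depends on $b$ only through $bT$, the number of samples per worker after the first batch. No fixed batch size therefore recovers the lost speedup.

**Remark 3.** Corollary 2 of [1] takes all $\alpha_i$ of order $1/K$ and $\eta$ of order $K\sqrt\epsilon$. On the complete graph with $b=1$, bound (e) then gives an error of order at least $K^2\epsilon$, whereas $\epsilon$ is claimed. The gap is in Appendix D of [1]. The error recursions there discard a cross term, as if the new values of $y$ and $z$ were independent of $\hat\xi_t$. That step is legitimate if the algorithm is read as drawing three independent samples. Under that reading, Theorem 1 confirms linear speedup and removes $(1-\lambda)^{-4}$ from the leading term.

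### 5.2 Key Challenges and Novelties

This subsection is an informal guide. The proofs are in the appendices.

**The bias has two parts.** Let $N_i$ be the sampling noise in $G_i$, and let $\Delta\theta$ be the last step. The new value of block $j$ contains the fresh noise $-\gamma_j(a_jN_j+\nabla N_j\,\Delta\theta)$. A later block $i$ evaluates its own noise at this value, so its estimator drifts by about

$$
-\gamma_j\,\mathbb E\big[\partial_jN_i\,(a_jN_j+\nabla N_j\,\Delta\theta)\big]
$$

per iteration. It stores this drift for $1/a_i$ iterations. The first part leaves a bias of order $\gamma a_j/a_i$. The second leaves a bias of order $\gamma\|\Delta\theta\|/a_i$.

**The cube root comes from a chain of three constraints.** Put $\varepsilon=\sqrt\epsilon$. A speedup $s$ needs $\gamma\approx s\varepsilon$, and typical steps have length $\gamma\varepsilon$. Keeping the second part of the bias below $\varepsilon$ requires $a_z\gtrsim s^2\epsilon$. The first part requires $a_x\gtrsim s\,a_z$. The ordinary variance of STORM requires $a_x\lesssim K\epsilon$. Together these give $s^3\lesssim K$.

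**The second part needs a long journey.** To keep producing it, the iterate must move for the whole run, while the noise stays bounded. We use noise that rotates as one coordinate descends a very gentle slope. The noise also acts back on that coordinate. The main step of Appendix C shows that this feedback is negligible for every tuning.

## 6 Future Work

Our results are asymptotic in $T$, and the lower bounds concern the scaling $\eta=\Theta(T^{-1/3})$ used in [1]. We have not treated constants that change with $T$, or networks that grow with $T$. It is also natural to ask whether the exponent $1/m$ persists for cyclic variance-reduced methods with $m>3$ blocks.

## 7 Conclusion

When a sample is shared, alternating the updates of a variance-reduced bilevel method reduces its speedup from $K$ to $K^{1/m}$, and that value is attained by geometrically increasing momentum parameters. Independent samples avoid the loss, at the cost of at most three times as many samples per iteration.

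## Appendix A. Useful Lemmas

**Conventions.** Constants $C$ depend only on $L$ and $\mu$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may also depend on $K$, $E$ and the tuning, but not on the instance. Thus $\gamma_i\asymp\eta$, $a_i\asymp\eta^2$, $T\asymp\eta^{-3}$ and $1/B_0=O(\eta)$. We take $T$ so large that $\eta,\gamma_i,a_i<1$.

For an array $w=(w_t^{(k)})$, let $\bar w_t$ be its average over workers and let $\tilde w=w-\bar w$. Define

$$
|w_t|^2=\frac1K\sum_k\mathbb E\|w_t^{(k)}\|^2,\qquad \|w\|_T^2=\frac1T\sum_{t=0}^{T-1}|w_t|^2 .
$$

We drop the worker index when possible, and we set a term to zero at $t=0$ if it is defined only for $t\ge1$. The symbols $\mathbb E_t$ and $\mathrm{Var}_t$ condition on all samples drawn before iteration $t$. Finally,

$$
d_t=\theta_{t+1}-\theta_t,\qquad D=\|d\|_T,\qquad M=D+\eta^2 .
$$

All iterates satisfy $\|z\|\le r$. On this convex set, the sample fields are $C$-Lipschitz and have variance at most $C$. By induction on $t$, all second moments are finite. Step 3 of the algorithm gives $\bar p_{i,t}=\bar u_{i,t}$.

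**Lemma 1.** Let $0<a\le1$, and suppose $w_t=(1-a)w_{t-1}+\psi_t+\psi_t'$ for $t\ge1$, where $\mathbb E_t\psi'_t=0$ and $\psi'_t$ is determined by the samples up to iteration $t$. Then

$$
\|w\|_T\le\frac{|w_0|}{\sqrt{aT}}+\frac{\|\psi\|_T}{a}+\frac{\|\psi'\|_T}{\sqrt a}.
$$

The bound also holds for nonnegative scalars with $w_t\le(1-a)w_{t-1}+\psi_t$ and $\psi'=0$.

*Proof.* Unroll the recursion. The kernel $(1-a)^t$ has sum at most $1/a$ and sum of squares at most $1/a$. Use Young's convolution inequality for $\psi$ and orthogonality for $\psi'$. ∎

Define the noise $N_i(\theta;\hat\xi)=G_i^{(k)}(\theta;\hat\xi)-G_i^{(k)}(\theta)$ and the error $e_{i,t}=u_{i,t}-G_i^{(k)}(q_{i,t})$. For $t\ge1$,

$$
e_{i,t}=(1-a_i)e_{i,t-1}+n_{i,t},\qquad n_{i,t}=N_i(q_{i,t};\hat\xi_t)-(1-a_i)N_i(q_{i,t-1};\hat\xi_t). \tag{2}
$$

The one-step bias is $h_{i,t}=\mathbb E_tn_{i,t}$.

**Lemma 2.** We have $|e_{i,0}|\le C/\sqrt{B_0}$, and

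$$
\|n_i\|_T\le C(D+a_i),\qquad \|h_i\|_T\le C\sum_{j\prec i}\gamma_j(D+a_j),
$$

$$
\|\bar e_i\|_T\le \frac{C}{\sqrt{B_0a_iT}}+\frac{C(D+a_i)}{\sqrt{Ka_i}}+C\sum_{j\prec i}\frac{\gamma_j(D+a_j)}{a_i}. \tag{3}
$$

In the independent-sample variant, $h_i=0$ and the sum in (3) is absent.

*Proof.* We have $\|q_{i,t}-q_{i,t-1}\|\le\|d_t\|+\|d_{t-1}\|$ and

$$
\|n_{i,t}\|\le C\|q_{i,t}-q_{i,t-1}\|+a_i\|N_i(q_{i,t-1};\hat\xi_t)\| .
$$

The point $q_{i,t-1}$ is fixed by the past, so the bound on $n_i$ follows.

Next, step 2 of the algorithm can be written as

$$
u_{j,t}-u_{j,t-1}=G_j^{(k)}(q_{j,t})-G_j^{(k)}(q_{j,t-1})+n_{j,t}-a_je_{j,t-1}. \tag{4}
$$

Hence $\mathrm{Var}_t(u_{j,t})\le C\,\mathbb E_t\|q_{j,t}-q_{j,t-1}\|^2+Ca_j^2$. Given the past, $\theta_{j,t+1}$ is a $\gamma_j$-Lipschitz function of the same worker's $u_{j,t}$. Therefore

$$
\|q_i-\hat q_i\|_T\le C\sum_{j\prec i}\gamma_j(D+a_j),\qquad\text{where }\hat q_{i,t}=\mathbb E_tq_{i,t}. \tag{5}
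$$

The noise has mean zero at every point fixed by the past. Thus

$$
h_{i,t}=\mathbb E_t\big[N_i(q_{i,t};\hat\xi_t)-N_i(\hat q_{i,t};\hat\xi_t)\big], \tag{6}
$$

and (5) gives the bound on $h_i$. With independent samples, $q_{i,t}$ is independent of the batch of block $i$, so $h_i=0$.

At $t=0$, induction over the stages shows that $q_{i,0}$ and $u_{i,0}$ have variance at most $C/B_0$. Comparing the noise at $q_{i,0}$ with the noise at $\mathbb Eq_{i,0}$ gives the bound on $e_{i,0}$.

Finally, steps 3 and 4 mix only quantities from earlier iterations. So $n_{i,t}^{(k)}$ depends only on the past and on the new samples of worker $k$. These variables are conditionally independent across workers, whence $\|\bar n_i-\bar h_i\|_T\le\|n_i\|_T/\sqrt K$. Applying Lemma 1 to the average of (2) gives (3). ∎

**Lemma 3.** The following bounds hold.

1. $\|(u_{i,t}-u_{i,t-1})_{t\ge1}\|_T=O(M)$.
2. $\|\tilde p_i\|_T=O(M+|\tilde u_{i,0}|/\sqrt T)=O(D+\eta^{3/2})$, and $\|\tilde\theta\|_T=O(M)$.
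3. $\big\|d_i-\eta\big(\mathcal P_i(\bar\theta_i-\beta_i\bar u_i)-\bar\theta_i\big)\big\|_T=O(\eta D+\eta^{5/2})$.

*Proof.* Lemmas 1 and 2 give $a_i\|e_i\|_T=O(M)$. Part 1 then follows from (4).

For part 2, Assumption 3 gives $|u_{i,0}|=O(1)$. Also,

$$
|\tilde p_{i,t}|\le\lambda|\tilde p_{i,t-1}|+|u_{i,t}-u_{i,t-1}| .
$$

Hence $|\tilde p_{i,t}|\le\lambda^t|\tilde u_{i,0}|+\psi_t$ with $\|\psi\|_T=O(M)$. This proves the bound on $\tilde p_i$.

A projection does not increase the dispersion of a family of points. Indeed, the projected points are no farther, in mean square, from their own mean than from the projection of the original mean. Thus

$$
|\tilde\theta_{i,t+1}|\le(1-\eta(1-\lambda))|\tilde\theta_{i,t}|+\gamma_i|\tilde p_{i,t}|,\qquad\tilde\theta_{i,0}=0 .
$$

By Lemma 1, the input $\psi$ contributes $O(M)$ to $\|\tilde\theta_i\|_T$. The input $\lambda^t|\tilde u_{i,0}|$ has sum $O(1)$, and the kernel $\gamma_i(1-\eta(1-\lambda))^t$ has $\ell^2$-norm $O(\sqrt\eta)$. By Young's inequality, this input contributes $O(\sqrt{\eta/T})=O(\eta^2)$.

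Since $\mathcal P_i$ is nonexpansive, the left side of part 3 is at most $\eta(2\|\tilde\theta_i\|_T+\beta_i\|\tilde p_i\|_T)$. Part 2 completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $z^*(x)$ solve $G_z(x,y^*(x),z)=0$. We use the standard facts that $\|z^*\|\le r$, that $\nabla F(x)=G_x(x,y^*(x),z^*(x))$, and that $y^*$, $z^*$ and $\nabla F$ are $C$-Lipschitz ([3]; Lemmas 1 and 2 of [1]).

Put $\varepsilon=(sT)^{-1/3}$. Then $\eta=s\varepsilon$ and $1/(\eta T)=\varepsilon^2$. Take $\beta\le1/L$. Below, $C$ does not depend on $\beta$, and it does not depend on $c_0$ until $c_0$ has been fixed.

By Lemma 3, replacing local query points by $\bar\theta_t$ gives

$$
\sum_i\|\bar u_i-G_i(\bar\theta)\|_T\le\mathcal E,\qquad \mathcal E:=\sum_i\|\bar e_i\|_T+O(D+\eta^{3/2}). \tag{7}
$$

We choose the constant in the last term large enough to cover the remainder in Step 1 as well.

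**Step 1: Tracking $y^*$ and $z^*$.** Let

$$
A_t=\|\bar y_t-y^*(\bar x_t)\|,\qquad A_t'=\|\bar z_t-z^*(\bar x_t)\|,\qquad X=\|\bar u_x\|_T .
$$

A gradient step of size $\beta\eta$ on the averaged lower-level function contracts by the factor $1-\beta\eta\mu$. Therefore

$$
A_{t+1}\le(1-\beta\eta\mu)A_t+\beta\eta\|\bar u_{y,t}-G_y(\bar\theta_t)\|+Cc_0\beta\eta\|\bar u_{x,t}\| .
$$

Since $\mathcal P_z$ fixes $z^*$ and is nonexpansive,

$$
\|\mathcal P_z(\bar z_t-\beta\bar u_{z,t})-z^*(\bar x_t)\|\le(1-\beta\mu)A_t'+C\beta A_t+\beta\|\bar u_{z,t}-G_z(\bar\theta_t)\| .
$$

By Lemma 3(3), $\bar z_{t+1}$ equals $(1-\eta)\bar z_t+\eta\mathcal P_z(\bar z_t-\beta\bar u_{z,t})$ up to a remainder of norm $O(\eta D+\eta^{5/2})$. So $A'$ satisfies the same kind of recursion as $A$, with this remainder and $C\beta\eta A_t$ as extra inputs. Since $A_0,A_0'\le C$, Lemma 1 yields

$$
\|A\|_T+\|A'\|_T\le C\big(\mathcal E+c_0X+\varepsilon/\sqrt\beta\big). \tag{8}
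$$

**Step 2: Descent.** We have $\bar x_{t+1}=\bar x_t-\gamma_x\bar u_{x,t}$. For small $\gamma_x$, smoothness of $F$ gives

$$
F(\bar x_{t+1})\le F(\bar x_t)-\frac{\gamma_x}2\|\nabla F(\bar x_t)\|^2-\frac{\gamma_x}4\|\bar u_{x,t}\|^2+\frac{\gamma_x}2\|\bar u_{x,t}-\nabla F(\bar x_t)\|^2 .
$$

Sum over $t$, and use (7) and (8):

$$
\|\nabla F(\bar x)\|_T^2+\tfrac12X^2\le\frac{2L\varepsilon^2}{c_0\beta}+C\big(\mathcal E+c_0X+\varepsilon/\sqrt\beta\big)^2 .
$$

Fix $c_0\le1$ so small that the term in $X$ on the right is absorbed. We also have $\|\bar u_y\|_T+\|\bar u_z\|_T\le C(\|A\|_T+\|A'\|_T+\mathcal E)$. Hence

$$
\|\nabla F(\bar x)\|_T+\sum_i\|\bar u_i\|_T\le C\big(\mathcal E+\varepsilon/\sqrt\beta\big). \tag{9}
$$

Lemma 3(3) then gives

$$
D/\eta\le C\beta\,\mathcal E+C\sqrt\beta\,\varepsilon+O(D+\eta^{3/2}). \tag{10}
$$

**Step 3: The momentum parameters.** We have $a_i=s^{\sigma(i)}\varepsilon^2$ and $s^m\le K$. Consequently

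$$
a_i/K\le\varepsilon^2,\qquad Ka_i\ge\eta^2,\qquad\text{and for }j\prec i:\quad a_i\ge\eta^2,\quad a_j/a_i\le1/s .
$$

The first term of (3) is $O(\eta^{3/2})$. The second is at most $C(D/\eta+\varepsilon)$. Each term of the sum is at most $C\beta(D/\eta+\varepsilon)$. Therefore

$$
\mathcal E\le C(\varepsilon+D/\eta)+O(D+\eta^{3/2}). \tag{11}
$$

With independent samples, $a_i=s\varepsilon^2$ and $s\le K$. The first two inequalities still hold and the sum is absent, so (11) holds as well.

Insert (11) into (10), and fix $\beta$ so small that the term $C\beta D/\eta$ is at most $D/(2\eta)$. Since $O(D)=o(D/\eta)$ and $\eta^{3/2}=o(\varepsilon)$, we obtain $D/\eta\le C\varepsilon$ for large $T$. Then (11) gives $\mathcal E\le C\varepsilon$, and (9) gives $\|\nabla F(\bar x)\|_T^2\le C\varepsilon^2$. ∎

## Appendix C. Proof of Theorem 2

All workers have the same functions and sample distributions. The symbol $\chi$ denotes a fixed smooth compactly supported function that equals $1$ on the ball of radius $2$. The number $\tau>0$ is a small absolute constant. For small $\tau$ and large $T$, every instance below satisfies Assumptions 1–3 with $\mu=1/2$ and $L=2$. Note that $r\ge4$.

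### C.1 Bounds (a) and (b)

The instances here are scalar and have $F(x)=x^2/2$. Initial values not mentioned are zero.

For (a) we use no noise, so all workers coincide and all estimators are exact. There are three cases.

- If $\gamma=\gamma_x$, take $f=x^2/2$, $g=y^2/2$ and $x_0=1$. Then $x_t=(1-\gamma)^t$.
- If $\gamma=\gamma_y$, take $f=x^2/2+\tau xy\,\chi(x,y)$, $g=y^2/2$ and $y_0=1$. Then $y_t=(1-\gamma)^t$, and $G_x=x+\tau y$ along the run.
- If $\gamma=\gamma_z$, take $f=x^2/2$, $g=(y-x)^2/2$ and $z_0=1$. Then $G_x=x+z$ and $G_z=z$. Also $z_t\ge(1-\gamma)^t$, because the projection can only slow the decrease of $z$.

In the last two cases, $|x_t|\ge\tau(1-\gamma)^t(1-(1-\gamma_x)^t)$. In every case, $|x_t|$ is at least an absolute constant for $1/\gamma\le t\le2/\gamma$. This proves (a).

For (b), take $f=x^2/2+\xi x$ with $\xi$ a uniform sign, and $g=y^2/2$. Then

$$
\bar e_{x,t}=(1-a_x)\bar e_{x,t-1}+a_x\bar\xi_t,\qquad\bar x_{t+1}=(1-\gamma_x)\bar x_t-\gamma_x\bar e_{x,t}.
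$$

For $t\ge1$, the $\bar\xi_t$ are independent and have variance $1/(Kb)$. For $l<t$, the coefficient of $\bar\xi_{t-l}$ in $\bar x_{t+1}$ has modulus at least

$$
a_x(1-a_x)^l\big(1-(1-\gamma_x)^{l+1}\big).
$$

This is at least a constant times $a_x$ for $1/\gamma_x\le l\le1/a_x$. Since $1/\gamma_x\ll1/a_x\ll T$, bound (b) follows.

### C.2 The Instances for (c), (d) and (e)

From now on $x=(x_1,x_2)$, $y=(y_1,y_2)$ and $z=(z_1,z_2)$, and time is a second subscript. Let $\kappa=1/(2\gamma_xT)\asymp\eta^2$, let $\zeta$ be uniform on $[0,2\pi)$, and put $\phi=x_1+\zeta$. Define

$$
f=\frac\kappa2x_1^2+\frac12x_2^2+y_2-x_2,\qquad g(\cdot\,;\zeta)=\frac12y_1^2+\frac12(y_2-x_2)^2+\tau\chi(x_2,y)\,\nu,
$$

where $\nu$ is given in the table below. Since $\mathbb E\nu=0$, we have

$$
y^*=(0,x_2),\qquad z^*=(0,1),\qquad F=\frac\kappa2x_1^2+\frac12x_2^2 .
$$

The mean fields are affine:

$$
G_y=(y_1,\ y_2-x_2),\qquad G_z=(z_1,\ z_2-1),\qquad G_x=(\kappa x_1,\ x_2+z_2-1).
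$$

Put $v=(x_2,y_1,y_2,z_1,z_2-1)$. The run starts at $x_1=\kappa^{-1/2}$ and $v=0$.

Where $\chi=1$, the noise fields are

$$
N_y=\tau\nabla_y\nu,\qquad N_z=\tau\nabla_y\langle\nabla_y\nu,z\rangle,\qquad N_x=-\tau\nabla_x\langle\nabla_y\nu,z\rangle .
$$

They are polynomials in $v$ with trigonometric coefficients. The table lists them for one sample, up to terms of degree at least two in $v$.

| Case | $\nu$ | $N_y/\tau$ | $N_z/\tau$ | $N_x/\tau$ |
|---|---|---|---|---|
| (c) | $y_1\cos\phi+x_2y_1y_2\sin\phi$ | $(\cos\phi,0)$ | $(x_2,0)\sin\phi$ | $(z_1,-y_1)\sin\phi$ |
| (d) | $y_1\cos\phi+\frac12y_1y_2^2\sin\phi$ | $(\cos\phi,0)$ | $(y_2,y_1)\sin\phi$ | $(z_1,0)\sin\phi$ |
| (e) | $y_1(x_2+y_2)\cos\zeta$ | $(x_2+y_2,y_1)\cos\zeta$ | $(z_2,z_1)\cos\zeta$ | $(0,-z_1)\cos\zeta$ |

**An auxiliary run.** Let $\delta=\eta^{1/8}$. Using the same samples, run the algorithm with two changes. First, omit the projection. Second, clip each coordinate of $v$ to $[-\delta,\delta]$ inside the noise fields, leaving the mean fields unchanged.

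The modified noise is centered, bounded and globally Lipschitz, so Lemmas 2 and 3 apply. Steps 1–4 below concern this auxiliary run. Step 2 shows that it equals the true run with probability tending to one.

**Step 1: Size of the iterates.** Lemma 2 gives

$$
\|n_i\|_T=O(M),\qquad\|h_i\|_T=O(\eta M),\qquad\|\bar e_i\|_T=O(M/\eta),\qquad|e_{i,0}|=O(\sqrt\eta).
$$

Because $G_z$ is affine and $\bar z_t=\bar z_{t-1}-\gamma_z\bar u_{z,t-1}$,

$$
\bar u_{z,t}=(1-\gamma_z)\bar u_{z,t-1}+(\bar h_{z,t}-a_z\bar e_{z,t-1})+(\bar n_{z,t}-\bar h_{z,t}).
$$

Lemma 1 gives $\|\bar u_z\|_T=O(M/\sqrt\eta)$. The component $\bar u_{x_2}$ obeys a recursion of the same form, with an extra input of size $\gamma_z\|\bar u_z\|$. The same is true of $\bar u_y$, with an extra input of size $\gamma_x\|\bar u_{x_2}\|$. Both therefore satisfy the same bound as $\bar u_z$. Let $d_v$ be the increment of $v$. Lemma 3(3) gives

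$$
\|d_v\|_T=O(\sqrt\eta\,M). \tag{12}
$$

We next claim that

$$
\|\bar e_{x_1}\|_T=O(\delta M/\eta). \tag{13}
$$

In case (e), $N_{x_1}=0$ and there is nothing to prove. In cases (c) and (d), both $N_{x_1}$ and $N_z$ vanish at $v=0$. After clipping, these fields and their $x_1$-derivatives are $O(\delta)$. Hence (2) and (12) give

$$
\|n_{x_1}\|_T+\|n_z\|_T=O(\|d_v\|_T+\delta M)=O(\delta M).
$$

The mean fields $G_y(q_{y,t})$ and $G_z(q_{z,t})$ are fixed by the past. Therefore

$$
\theta_{j,t+1}-\mathbb E_t\theta_{j,t+1}=-\gamma_j(n_{j,t}-h_{j,t}),\qquad j\in\{y,z\}. \tag{14}
$$

The clipped $N_{x_1}$ is $O(1)$-Lipschitz in $z_1$ and $O(\delta)$-Lipschitz in the other coordinates of $v$. So (5), (6) and (14) give $\|h_{x_1}\|_T=O(\delta\eta M)$. Moreover $|e_{x_1,0}|=O(\eta)$, because $v=O(\eta)$ at the first query point. Lemma 1 now proves (13).

The coordinate $x_1$ satisfies $\bar x_{1,t+1}=(1-\frac1{2T})\bar x_{1,t}-\gamma_x\bar e_{x_1,t}$. Thus, for $t\le T$,

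$$
\Big|\bar x_{1,t}-\kappa^{-1/2}\big(1-\tfrac1{2T}\big)^t\Big|\le\gamma_xT\|\bar e_{x_1}\|_T, \tag{15}
$$

where the left side is the root-mean-square norm. Since $\bar u_{x_1}=\kappa\bar x_1+\bar e_{x_1}$, we get $\|\bar u_{x_1}\|_T=O(\eta+\delta M/\eta)$. Together with (12) and Lemma 3(3), this gives $M=O(\eta^2+\delta M)$. As $\delta\to0$, we conclude that $M=O(\eta^2)$.

In summary,

$$
\|\bar e_i\|_T=O(\eta),\quad\|h_i\|_T=O(\eta^3),\quad\|d_v\|_T=O(\eta^{5/2}),\quad\|(\bar u_{x_2},\bar u_y,\bar u_z)\|_T=O(\eta^{3/2}). \tag{16}
$$

Solve the affine relations $\bar u_i=G_i(\bar q_i)+\bar e_i$ for $\bar z$, $\bar x_2$ and $\bar y$, in this order. With (16) and Lemma 3(2), this gives

$$
\|v\|_T=O(\eta),\qquad\|\bar x_2-\bar e_{z_2}+\bar e_{x_2}\|_T=O(\eta^{3/2}). \tag{17}
$$

**Step 2: The two runs agree.** For any sequence $w$,

$$
\max_{t\le T}\|w_t\|^2\le\|w_0\|^2+\sum_{t<T}\big(2\|w_t\|\|w_{t+1}-w_t\|+\|w_{t+1}-w_t\|^2\big).
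$$

Apply this to $v$, and use Cauchy–Schwarz with (16) and (17). We obtain

$$
\mathbb E\max_{k,\,t\le T}\|v_t^{(k)}\|^2=O(T\cdot\eta\cdot\eta^{5/2})=O(\sqrt\eta).
$$

Apply it to $\bar u_z$, with (16) and Lemma 3(1). We obtain $\mathbb E\max_{t<T}\|\bar u_{z,t}\|^2=O(\sqrt\eta)$.

Here $|\tilde u_{z,0}|=O(\sqrt\eta)$, so Lemma 3(2) gives $\|\tilde p_z\|_T=O(\eta^2)$. Hence $\mathbb E\max_{k,\,t<T}\|\tilde p^{(k)}_{z,t}\|^2=O(\eta)$.

Let $\mathcal A$ be the event that $\|v_t^{(k)}\|\le\delta$ for all $k$ and $t\le T$, and that $\beta_z\|p_{z,t}^{(k)}\|\le1$ for all $k$ and $t<T$. Markov's inequality gives $\mathbb P(\mathcal A^c)=O(\eta^{1/4})$.

On $\mathcal A$, no clipping occurs, $\chi=1$ near all query points, and the argument of $\mathcal P_z$ has norm at most $2+\delta<r$. By induction, the auxiliary run equals the true run on $\mathcal A$.

**Step 3: The bias.** Put $\Delta_t=x_{1,t}-x_{1,t-1}$, which is fixed by the past at iteration $t$. For $t\ge1$, define

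$$
S_{j,t}=a_jN_j+\Delta_t\,\partial_{x_1}N_j,\qquad h^\circ_{i,t}=-\sum_{j\prec i}\gamma_j\,\mathbb E_t[\partial_jN_i\,S_{j,t}].
$$

Here all noise fields are evaluated at $x_1=x_{1,t}$ and $v=0$, with the batch of iteration $t$, and $\partial_j$ is the Jacobian in block $j$. Write $\langle w\rangle=\frac1{KT}\sum_{k,t}\mathbb Ew_t^{(k)}$. We claim that

$$
\big\langle\|h_i-h_i^\circ\|\big\rangle=o(\eta^3). \tag{18}
$$

Taylor expansion in (2) gives

$$
\|n_{j,t}-S_{j,t}\|=O\big(\|d_{v,t}\|+\|d_{v,t-1}\|+\delta(\eta^2+|\Delta_t|)+\Delta_t^2\big),
$$

where $|\Delta_t|$ is the absolute value. By (16) and $D=O(\eta^2)$, the average of the right side is $o(\eta^2)$. Since $\|h_j\|_T=O(\eta^3)$, equation (14) shows that block $j\prec i$ of $q_{i,t}-\hat q_{i,t}$ equals $-\gamma_jS_{j,t}$, up to an error of average size $o(\eta^3)$. The other blocks of this difference are zero.

Now consider the difference in (6). It equals $\partial_vN_i(x_{1,t},0)(q_{i,t}-\hat q_{i,t})$, up to an error

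$$
O\big(\|q_{i,t}-\hat q_{i,t}\|\,(\delta+I_t)\big),
$$

where $I_t$ indicates that clipping occurs at $q_{i,t}$ or $\hat q_{i,t}$. The indicator is at most the sum of the norms of $v$ at these two points, divided by $\delta$. Thus $\|I\|_T=O(\eta/\delta)$, by (16) and (17). By (5) and Cauchy–Schwarz, the error has average size $O(\eta^3(\delta+\eta/\delta))=o(\eta^3)$. This proves (18).

It remains to compute $h^\circ$. The batch averages of $\cos\phi$ and $\sin\phi$ are uncorrelated, and each has variance $1/(2b)$. The same holds with $\zeta$ in place of $\phi$. For one sample, the table gives:

- in cases (c) and (d), $S_z=0$ and $S_y=\tau(a_y\cos\phi-\Delta_t\sin\phi,\,0)$;
- in case (e), $S_y=0$ and $S_z=\tau(a_z\cos\zeta,\,0)$.

Under the condition on the schedule stated in each case, we obtain

$$
(h^\circ_{z_2,t},\,h^\circ_{x_2,t})=\frac{\tau^2}{2b}\times
\begin{cases}
(0,\ -\gamma_y\Delta_t)&\text{in case (c)},\\
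(\gamma_y\Delta_t,\ 0)&\text{in case (d)},\\
(0,\ \gamma_za_z)&\text{in case (e)}.
\end{cases} \tag{19}
$$

**Step 4: The displacement of $x_2$.** Take expectations in (2), unroll, and sum over $t$:

$$
\langle e_i\rangle=\frac{\langle h_i\rangle}{a_i}-\frac1{a_iT}\sum_{t=1}^{T-1}(1-a_i)^{T-t}\,\mathbb E\bar h_{i,t}+O\Big(\frac{|e_{i,0}|}{a_iT}\Big).
$$

By Cauchy–Schwarz, the middle term has norm at most $\|h_i\|_T/(a_i\sqrt{a_iT})=O(\eta^{3/2})$. The last term is also $O(\eta^{3/2})$. Combining this with (17) and (18) gives

$$
\langle x_2\rangle=\frac{\langle h^\circ_{z_2}\rangle}{a_z}-\frac{\langle h^\circ_{x_2}\rangle}{a_x}+o(\eta). \tag{20}
$$

The increments $\Delta_t$ telescope. By (13), the right side of (15) is $O(\delta/\eta)=o(\kappa^{-1/2})$. Therefore

$$
\langle\Delta\rangle=\frac{\mathbb E\bar x_{1,T-1}-\kappa^{-1/2}}T=-\big(1-e^{-1/2}+o(1)\big)\sqrt{2\gamma_x/T}.
$$

By (19) and (20), up to $o(\eta)$, the absolute value of $\langle x_2\rangle$ is a positive absolute constant times

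$$
\frac{\gamma_y}{ba_x}\sqrt{\frac{\gamma_x}T},\qquad\frac{\gamma_y}{ba_z}\sqrt{\frac{\gamma_x}T},\qquad\frac{\gamma_za_z}{ba_x}
$$

in cases (c), (d) and (e), respectively. Each of these quantities has exact order $\eta$.

Finally, return to the true run. The second component of $\nabla F(\bar x_t)$ is $\bar x_{2,t}$, and the two runs agree on $\mathcal A$. With $x_2$ denoting the auxiliary iterate,

$$
\sqrt{\mathcal R_T}\ \ge\ \big|\langle x_2\mathbf 1_{\mathcal A}\rangle\big|\ \ge\ \big|\langle x_2\rangle\big|-\|x_2\|_T\sqrt{\mathbb P(\mathcal A^c)}\ =\ \big|\langle x_2\rangle\big|-o(\eta).
$$

Squaring proves (c), (d) and (e). ∎
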